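# ThinMinHash – Independent Signature Components for Weighted Sets in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

BagMinHash and its successor DartMinHash map a weighted set with $n$ nonzero weights to $m$ independent hash values, each of which collides with probability equal to the weighted Jaccard similarity $J$. Both solve a coupon collector's problem, which takes order $m\log m$ steps. We show that this cost disappears if the collision probability may be a fixed multiple of $J$. For any $\beta<1$ and arbitrary real weights, ThinMinHash calculates $m$ fully independent components with collision probability exactly $\beta J$ in expected time $O(n+m/(1-\beta)^2)$. The number of matches is therefore exactly binomial and gives an unbiased estimator, while the time is linear in the size of input and output for every fixed $\beta$. For normalized weights, a second algorithm reproduces the match statistics of $b$-bit minwise hashing exactly, in expected time $O(n+bm)$.

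## 1 Introduction

Large collections of documents or feature vectors are often compared through short signatures, and calculating these signatures can be the most expensive part of the task. We consider objects described as weighted sets, or bags. A bag $A$ assigns a weight $w_A(d)\ge0$ to each element $d$ of a universe $D$. The number $n$ of nonzero weights is finite and positive. The Jaccard similarity of two bags is

$$J=\frac{I}{W_A+W_B-I},\qquad W_A:=\sum_d w_A(d),\qquad I:=\sum_d\min(w_A(d),w_B(d)).\tag{1}$$

Minwise hashing, introduced by Broder for unweighted sets [2], produces signatures $(h_{A1},\dots,h_{Am})$ with independent components and $\mathbb P(h_{Ai}=h_{Bi})=J$. The number of matches is then binomial with parameters $m$ and $J$, whatever the bags look like. This gives an unbiased estimator with variance $J(1-J)/m$ and exact confidence intervals. It also means that disjoint parts of a signature can be used as independent signatures.

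### 1.1 Fast and Compact Signatures

The original method takes $O(mn)$ time. One permutation hashing [12], its densified form [16], fast similarity sketching [4], and SuperMinHash [5] are much faster, but their components are dependent. With independent components, unweighted sets can be hashed in expected time $O(n+m\log^2m)$ [6], or in time $O(n+m\log m)$ if the elements are processed in an interleaved fashion (compare [3, 7]).

In applications the components are commonly reduced to $b$ bits [11], which changes the collision probability to

$$2^{-b}+(1-2^{-b})J.\tag{2}$$

This is a fixed affine function of $J$. The binomial distribution and the unbiased estimator therefore survive, and only the variance grows. The reduction uses this freedom to save space. We will use it to save time.

### 1.2 Weighted Minwise Hashing

Consistent weighted sampling [10, 14] handles real weights in $O(mn)$ time. Rejection sampling [15] is fast for dense input with known weight bounds. Randomized rounding to unweighted sets [9] is fast as well, but introduces a bias.

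Ertl's BagMinHash [6] removed the product $mn$ for general input while keeping the components independent. With $L$ possible weight values, its complexity is $O(\varphi(m,L)+n\log L\log\log L)$, where $\varphi$ grows at least like $m\log m$. Christiani's DartMinHash [3] needs no discretization and takes expected time $O(m\log m+n\log(W+1/W))$ for total weight $W$. This is the best published general bound that we know of.

Christiani also observed that the first $k$ random points hitting two bags agree with probability $J^k$, and that hash values of this kind have no coupon collector overhead when $k$ is logarithmic in their number. We will use the first $k$ points too, with a random $k$ of constant mean.

### 1.3 New Results

The following table compares algorithms with independent components. The last two rows are Theorems 1 and 2.

| Algorithm | Input | Collision probability | Expected time |
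|---|---|---|---|
| ICWS [10] | real weights | $J$ | $O(mn)$ |
| BagMinHash [6] | $L$ weight values | $J$ | $O(\varphi(m,L)+n\log L\log\log L)$ |
| DartMinHash [3] | real weights | $J$ | $O(m\log m+n\log(W+1/W))$ |
| ThinMinHash 1 | real weights | $\beta J$, any $\beta<1$ | $O(n+m/(1-\beta)^2)$ |
| ThinMinHash 2 | real weights, $W=1$ | as in (2) | $O(n+bm)$ |

All collision probabilities in the table are exact. To our knowledge, no earlier algorithm for general bags combines independent components, a collision probability that is a fixed nonconstant affine function of $J$, and $O(n+m)$ time. We do not obtain linear time for $\beta=1$. The effect of $\beta<1$ on the variance is given in Section 4.

## 2 Preliminaries

BagMinHash and DartMinHash can be described in the same way. Each component has its own Poisson process of points $(d,y,x)\in D\times(0,\infty)^2$, with unit intensity for every $d$. We call $y$ the *height* and $x$ the *rank* of a point. A bag $A$ *covers* the point if $y\le w_A(d)$. The value of the component is the smallest rank of a covered point.

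The points of all components are generated together, up to a common rank limit. A limit of $c/W_A$ produces $cm$ points on average and leaves a fraction $e^{-c}$ of the components empty. Hence $c$ has to reach about $\ln m$.

### 2.1 Truncation Error

One could stop at a constant $c$ and give the empty components values that match nothing. The components would stay independent, but the collision probability would be

$$J\cdot\left(1-\exp\left(-c\,\frac{W_A+W_B-I}{\max(W_A,W_B)}\right)\right).$$

This is not a function of $J$. For $J=1/2$, the second factor is $1-e^{-c}$ for nested bags and $1-e^{-4c/3}$ for bags of equal total weight. To push the difference below the standard error, which is of order $m^{-1/2}$, one again needs $c=\Omega(\log m)$. We will instead discard points gradually, in such a way that all dependence on the total weights cancels.

### 2.2 Random Numbers

As in [3, 6], we assume an ideal hash function. In constant time it maps a key, consisting of a constant number of elements or numbers, to an independent uniform value in $(0,1)$. Arithmetic, comparisons, rounding, logarithms, and exponentials of reals take constant time. Constants that depend only on $\beta$ are regarded as given.

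Random numbers derived from the hash function are called *shared*, because they are the same for all bags. ThinMinHash 1 also uses *private* random numbers, which are drawn afresh for each signature. Section 3.4 explains how to derive them from the bag itself.

We write $\operatorname{Exp}(\lambda)$ for the exponential distribution with rate $\lambda$, and $z_+:=\max(z,0)$. We will repeatedly use that independent marking splits a Poisson process into independent Poisson processes.

## 3 ThinMinHash Algorithm

Fix $\beta\in(0,1)$ and put $\theta:=(1-\beta)/(1+\beta)$, so that $\beta=(1-\theta)/(1+\theta)$. We first define a single component. The signature consists of $m$ independent copies.

A component has three shared random parameters $k$, $t$, and $r$. The integer $k$ is geometric, with $\mathbb P(k=j)=(1-\theta)\theta^{j-1}$ for $j\ge1$. The pair $(t,r)$ is independent of $k$ and satisfies

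$$0<t\le r,\qquad \mathbb E\left[(1-\xi/t)_+^{\,r}\right]=e^{-(1+\theta)\xi}\quad\text{for all }\xi\ge0.\tag{3}$$

Such a pair is constructed in Section 3.1. Given the parameters, the component has a shared Poisson process of points $(d,y,x)$ with intensity $t$ for every $d$. The value $h_A$ is defined in three steps.

1. *Keep* each covered point with probability $e^{-W_Ax}$, using private random numbers.
2. If at least $k$ points are kept, let $x$ be the $k$-th smallest of their ranks. Using another private random number, *accept* with probability
$$\exp\left(t\,(1-e^{-W_Ax})-rW_Ax\right).\tag{4}$$
3. In case of acceptance, $h_A$ is the sum of the $k$ smallest kept ranks. In all other cases, $h_A$ is a private uniform number from $(-1,0)$.

Expression (4) is at most 1, because $t\le r$ and $1-e^{-u}\le u$. The expected number of kept points with rank at most $x$ is

$$\Lambda_A(x)=t\,(1-e^{-W_Ax}).$$

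In total only $t$ points are kept on average, although there is no rank limit.

We now derive the collision probability of two bags, first for fixed $k,t,r$. Put

$$s:=\frac{I}{W_A+W_B},\qquad \xi(x):=t\,\bigl(1-e^{-(W_A+W_B)x}\bigr).$$

The private numbers of the two bags are independent. The ranks kept by both bags therefore form a Poisson process with intensity $tIe^{-(W_A+W_B)x}$, whose mean number of points up to $x$ is $s\xi(x)$. The ranks kept by exactly one bag form an independent Poisson process with mean $\Lambda_A(x)+\Lambda_B(x)-2s\xi(x)$ up to $x$.

Almost surely, different finite sets of points have different rank sums. Hence $h_A=h_B$ exactly when both bags accept and their first $k$ kept points are the same. The latter means that no point kept by only one bag precedes the $k$-th point kept by both. The probability that this happens with the $k$-th point in $\mathrm dx$ is

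$$e^{-\Lambda_A(x)-\Lambda_B(x)+2s\xi}\cdot e^{-s\xi}\frac{(s\xi)^{k-1}}{(k-1)!}\,s\,\mathrm d\xi,\qquad \xi=\xi(x).$$

By (4), both bags then accept with probability

$$e^{\Lambda_A(x)+\Lambda_B(x)}\,e^{-r(W_A+W_B)x}=e^{\Lambda_A(x)+\Lambda_B(x)}\,(1-\xi/t)^r.$$

The terms $\Lambda_A$ and $\Lambda_B$ cancel, and $\xi$ ranges over $(0,t)$. Thus

$$\mathbb P(h_A=h_B\mid k,t,r)=s\int_0^\infty(1-\xi/t)_+^{\,r}\;\frac{(s\xi)^{k-1}}{(k-1)!}\;e^{s\xi}\,\mathrm d\xi .$$

The integrand is nonnegative, so we may average under the integral. Its first factor becomes $e^{-(1+\theta)\xi}$ by (3), and its second becomes $(1-\theta)e^{\theta s\xi}$. Since $s/(1-s)=J$ by (1), we obtain

$$\mathbb P(h_A=h_B)=(1-\theta)\,s\int_0^\infty e^{-(1+\theta)(1-s)\xi}\,\mathrm d\xi=\frac{1-\theta}{1+\theta}\cdot\frac{s}{1-s}=\beta J.\tag{5}$$

Two tasks remain. We need a solution of (3) for which $t$ has a small mean, and we need to find the kept points without looking at all the discarded ones.

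### 3.1 Component Parameters

For a fixed exponent $r$, the representation of an exponential function as a mixture of functions $(1-\xi/t)_+^r$ is classical [18]. There $t$ is gamma distributed and violates $t\le r$. We let $r$ vary as well.

**Lemma 1.** *There is a random pair $(t,r)$ that satisfies (3) and $\mathbb E\,t=O(\theta^{-2})$. It can be sampled in expected time $O(\theta^{-4})$.*

*Proof.* Let $\tau_1<\tau_2<\cdots$ be a Poisson process on $(0,\infty)$ with rate $\lambda:=1+\theta$. Define

$$r:=\max\{j\ge1:\tau_{j+1}>j-1\},\qquad t:=\tau_{r+1}.$$

The set contains $j=1$, and it is almost surely finite because $\tau_j/j\to1/\lambda<1$. Maximality gives $r-1<t\le\tau_{r+2}\le r$.

The event $r=j$ depends only on $\tau_{j+1},\tau_{j+2},\dots$. Given these values, $\tau_1,\dots,\tau_j$ are the order statistics of $j$ independent uniform points in $(0,\tau_{j+1})$. Hence $\mathbb P(\tau_1>\xi\mid t,r)=(1-\xi/t)_+^r$. Taking expectations proves (3).

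Let $\kappa:=(1+\theta)e^{-\theta}\le e^{-\theta^2/6}$. The sequence $Y_j:=e^{\theta(\tau_j-j)}$ is a nonnegative supermartingale with $\mathbb E\,Y_j=\kappa^j$. If $r\ge j$, then $Y_l>e^{-2\theta}$ for some $l>j$. The maximal inequality gives $\mathbb P(r\ge j)\le e^{2\theta}\kappa^{j+1}$. Therefore $\mathbb E\,t\le\mathbb E\,r=O(\theta^{-2})$.

For sampling we determine the density of $t$, which suffices because $r=\lceil t\rceil$. Suppose that $\tau_{j+1}=t\in(j-1,j)$, and let $N(u)$ count the points in $(t,t+u]$. Then $r=j$ exactly when $X(u):=j-t+N(u)-u$ never becomes negative. Let $\gamma>0$ solve $\lambda(1-e^{-\gamma})=\gamma$, so that $e^{-\gamma X(u)}$ is a martingale. The process $X$ has no downward jumps and tends to infinity. By optional stopping, it reaches zero with probability $e^{-\gamma(j-t)}$. The density of $t$ is thus

$$f(t)=\frac{\lambda^{j+1}t^je^{-\lambda t}}{j!}\left(1-e^{-\gamma(j-t)}\right),\qquad j=\lceil t\rceil .$$

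From $t^j/j!\le e^t$ and $\lambda^{j+1}\le4\lambda^t$ we get $f(t)\le4\kappa^t$. Rejection sampling with this exponential envelope needs $O(\theta^{-2})$ trials on average. A trial costs $O(1+t)$, which has mean $O(\theta^{-2})$. ∎

### 3.2 Random Access across Scales

Real weights can lie on any of infinitely many binary scales. When working on one scale, we must be able to rule out unusual events on all distant scales without visiting them. The next lemma does this. Its proof is an explicit special case of the renewal idea that Angel and Spinka [1] used to express Markov chains as local functions of independent random variables.

**Lemma 2.** *The hash function can be used to define independent $\operatorname{Exp}(1)$ variables $F_p$, $p\in\mathbb Z$, together with random integers $Z_p\ge0$, such that for all integers $j,z\ge0$*

$$F_{p-j}\ge2^{-Z_p-j-3},\qquad\mathbb P(Z_p>z)\le2^{-z-2}.\tag{6}$$

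*For any given $p$, the pair $(F_p,Z_p)$ can be calculated in a time whose second moment is bounded by an absolute constant.*

*Proof.* We first describe the joint distribution. For independent $\operatorname{Exp}(1)$ variables $F_p$, let $\ell_p$ be the smallest integer $\ell\ge0$ with $F_p\ge2^{-\ell-3}$, and let $Z_p:=\sup_{j\ge0}(\ell_{p-j}-j)$. Since $\mathbb P(\ell_p>z)\le2^{-z-3}$, both parts of (6) hold. Moreover, $Z_p=\max(\ell_p,Z_{p-1}-1)$ is a stationary Markov chain. Let $P$ be its transition matrix.

Given the whole chain, the $F_p$ are independent, and $F_p$ is an exponential variable restricted to an interval determined by $Z_{p-1}$ and $Z_p$. It is therefore enough to generate the chain locally.

Let $\delta_0$ be the point mass at zero, and define

$$\nu_0:=\delta_0,\qquad\nu_{j+1}:=\tfrac43\left(\nu_jP-\tfrac14\delta_0\right).$$

By induction, $\nu_j$ is a probability distribution with mass at most $2^{-z-1}$ above $z$, for every $z\ge0$. Indeed, $\nu_jP$ then has mass at most $2^{-z-2}+2^{-z-3}=\frac38 2^{-z}$ above $z$, and in particular $(\nu_jP)(0)\ge\frac58$.

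Use the hash function to mark each integer independently with probability $\frac14$. For consecutive marks $u$ and $u+g$, generate $z_j=Z_{u+j}$ backwards, with random numbers keyed by $u$. Start from $z_g=0$. For $j=g-1,\dots,0$, choose $z_j$ with probability

$$\frac{\nu_j(z_j)\,P(z_j,z_{j+1})}{(\nu_jP)(z_{j+1})}.$$

This ends with $z_0=0$, so neighboring segments fit together.

Put $\alpha_j:=1/(4(\nu_{j-1}P)(0))\le1$. The definition of $\nu_j$ gives

$$\tfrac34\,\nu_j(z)=(\nu_{j-1}P)(z)\,\bigl(1-\alpha_j\mathbb 1(z=0)\bigr).$$

The probability that the segment after a mark has length $g$ and states $z_0,\dots,z_g$ is therefore

$$\frac14\left(\frac34\right)^{g-1}\prod_{j=0}^{g-1}\frac{\nu_j(z_j)P(z_j,z_{j+1})}{(\nu_jP)(z_{j+1})}=\alpha_g\prod_{j=0}^{g-1}P(z_j,z_{j+1})\prod_{j=1}^{g-1}\bigl(1-\alpha_j\mathbb 1(z_j=0)\bigr).$$

The right side describes the chain $P$, started at zero and stopped with probability $\alpha_j$ whenever it is at zero after $j\ge1$ steps. By the strong Markov property, the concatenation of all segments after a mark is the chain $P$ started at zero. Applying this to the first mark after $-q$ and letting $q\to\infty$ shows that we have generated the stationary chain.

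Finally, $P(z,z')=0$ for $z>z'+1$. Hence $z_j\le g-j$, and only the values $\nu_j(z)$ with $z\le g-j$ are needed. A segment can thus be found and generated in $O(g^3)$ time. The length of the segment with $u<p\le u+g$ has an exponential tail, which proves the time bound. ∎

### 3.3 Generation of Thinned Points

We now show how to thin a shared Poisson process privately. The difficulty is that Poisson counts are unbounded. A region can only be skipped at random, without changing the distribution of the result, if a bound on its number of points is already known.

To provide such bounds, we tile the quadrant by rectangles of unit area, similarly to [3]. We then generate minima of exponential variables from the top of a tree downwards, as in [6, 13].

**Lemma 3.** *For each element $d$, the hash function can be used to define a Poisson process $\Pi_d$ of unit intensity on $(0,\infty)^2$, independently for different $d$, with the following property. Given $w,\sigma>0$, one can produce in expected time $O(1+w\sigma)$ a list of points $(y,x)\in\Pi_d$ with $y\le w$. Conditioned on the hash function, the list contains each such point independently with probability $e^{-x/\sigma}$.*

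*Proof.* All hash keys below include $d$.

*Cells.* For $p\in\mathbb Z$ and integers $q\ge1$, the cell $(p,q)$ in row $p$ is

$$\bigl((q-1)2^{-p},\,q2^{-p}\bigr]\times\bigl(2^p,\,2^{p+1}\bigr].$$

The cells have area 1 and tile the quadrant. They form a binary tree in which $(p,q)$ has children $(p+1,2q-1)$ and $(p+1,2q)$. We call the cells $(p,1)$ the *spine*.

Each cell $v$ gets two independent $\operatorname{Exp}(1)$ variables $E_v$ and $C_v$. Let $N_v$ be the number of integers $l\ge1$ with $1-e^{-C_v}<\mathbb P(\operatorname{Poisson}(1)\ge l)$. Then $N_v$ is Poisson distributed with mean 1. The inequality $\mathbb P(\operatorname{Poisson}(1)\ge l)\le1/l!\le2^{1-l}$ implies

$$N_v\le2+(\log_2(1/C_v))_+.\tag{7}$$

The points of $v$ occupy numbered slots. If $E_v\le1$, slot 0 holds a point with relative height $E_v$ in the cell and with uniform rank. For each slot $1,\dots,N_v$, a uniform candidate in the cell is drawn from the hash function. It counts as a point if its relative height exceeds $E_v$. Thus we draw the lowest point of a Poisson process and then the points above it, which gives a Poisson process of unit intensity in the cell.

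*Generation of $E_v$ and $C_v$.* Off the spine, $E_v$ comes directly from the hash function. On the spine, $E_{(p,1)}:=F_p$ is taken from one instance of Lemma 2.

For the $C_v$, first imagine them drawn independently. For a cell $v$ off the spine, let $M_v$ be the minimum of $4^jC_u$ over all $j\ge0$ and all descendants $u$ at depth $j$ below $v$. It is exponential with rate $\sum_j2^j4^{-j}=2$. If $v'$ and $v''$ are the children of $v$, then

$$M_v=\min(C_v,4M_{v'},4M_{v''}).\tag{8}$$

On the spine, the variables

$$F'_p:=\tfrac32\min\bigl(C_{(p,1)},\,4M_{(p+1,2)}\bigr)\tag{9}$$

are independent and $\operatorname{Exp}(1)$.

We generate these variables in the opposite order. The $F'_p$ come from a second instance of Lemma 2 with reflected index, so that $F'_{p+j}\ge2^{-Z'_p-j-3}$. The minima (9) and (8) are then split from the top down, with random numbers keyed by the cell. Given the minimum of independent exponential variables, the one attaining it is chosen with probability proportional to its rate. Each of the others exceeds it by an independent exponential variable with its own rate. This reproduces the distribution of independent $C_v$. A split takes constant time.

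For spine cells define $M_{(p,1)}:=2^{-Z'_p}/12$. By (8), (9), and the bound on $F'_{p+j}$, every cell $v$ now satisfies $C_u\ge4^{-j}M_v$ for all descendants $u$ at depth $j$. Put $G_v:=3+\lceil(\log_2(1/M_v))_+\rceil$. By (7), these descendants satisfy

$$N_u+1\le G_v+2j\le2^jG_v.\tag{10}$$

Every moment of $G_v$ is bounded uniformly in $v$.

*Small ranks.* Let $p_0:=\lceil\log_2\sigma\rceil$ and $p_1:=\min(p_0,\lfloor-\log_2w\rfloor)$. In the rows $p<p_0$ we find all points with $y\le w$ and toss a private coin for each.

The cells of rows $p_1,\dots,p_0$ that meet the strip $y\le w$ form a subtree with root $(p_1,1)$. It has $\sum_{p=p_1}^{p_0}\lceil w2^p\rceil=O(1+w\sigma)$ nodes. We traverse it at constant expected cost per node. This yields the points of rows $p_1,\dots,p_0-1$ and the values $G_v$ in row $p_0$.

In rows $p<p_1$, only the spine meets the strip. We open the spine cells for $p=p_1-1,p_1-2,\dots$ and stop as soon as $2^{-p-Z_p-3}>w$. By (6), all points in that row and in the rows of smaller index then have height greater than $w$. Since $w\le2^{-p_1}$, row $p=p_1-j$ is only opened if $Z_p\ge j-3$, which has probability $O(2^{-j})$. The cost of a step has bounded second moment. By the Cauchy–Schwarz inequality, the whole scan takes constant expected time.

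*Large ranks.* Every remaining point with $y\le w$ lies in a descendant, at some depth $j\ge0$, of one of the $O(1+w\sigma)$ cells $v$ found in row $p_0$. It must be listed with probability $\pi=e^{-x/\sigma}\le\exp(-2^j)$.

For each such $v$ we make a private $\operatorname{Poisson}(6G_v)$ number of independent probes. A probe chooses a depth $j$ with probability $2^{-j-1}$, a uniform descendant at that depth, and a uniform slot from $0,\dots,2^jG_v-1$. By (10), this range includes every occupied slot. The numbers of probes hitting the individual slots are independent Poisson variables with means

$$3\cdot8^{-j}\ \ge\ 2\exp(-2^j)\ \ge\ -\ln(1-\pi).$$

A probe that finds a point with $y\le w$ is declared successful with probability $-\ln(1-\pi)/(3\cdot8^{-j})$. We list the points that have at least one successful probe. These events are independent and have probability exactly $\pi$.

Let $c_p$ denote the time for the two calls to Lemma 2 in row $p$. By (10), a probe of depth $j$ costs $O(G_v+j+c_{p_0}+\dots+c_{p_0+j})$. Duplicates can be removed by comparing all pairs of probes of $v$. Averaged over the private numbers, the cost for $v$ is

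$$O\Bigl(G_v^2+G_v\sum_{j\ge0}2^{-j}c_{p_0+j}\Bigr).$$

By the Cauchy–Schwarz inequality, this has bounded expectation. ∎

### 3.4 Collective Calculation of All Components

As in [6], one Poisson process per element serves all components. In a setup step, which does not depend on the input, we draw independent shared triples $(k_i,t_i,r_i)$ for $i=1,\dots,m$ and put $T:=\sum_it_i$. We also build an alias table [17], which takes $O(m)$ time and allows sampling $i$ with probability $t_i/T$ in constant time. Each point of $\Pi_d$ gets a shared label from this distribution, keyed by its element, cell, and slot.

**Algorithm 1: ThinMinHash 1**

1. Calculate $W=\sum_dw(d)$ and create empty lists $S_1,\dots,S_m$.
2. For each $d$ with $w(d)>0$, apply Lemma 3 with $w=w(d)$ and $\sigma=T/W$. For each listed point $(y,x')$ with label $i$, append $x'/T$ to $S_i$.
3. For each $i$ with $|S_i|\ge k_i$, select the $k_i$-th smallest entry $x$. With private probability $\exp(t_i(1-e^{-Wx})-r_iWx)$, set $h_i$ to the sum of the $k_i$ smallest entries.
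4. Set all other $h_i$ to private uniform numbers from $(-1,0)$.

**Theorem 1.** *Let $0<\beta<1$ and $m\ge1$. After a one-time setup taking expected time $O(m/(1-\beta)^4)$, Algorithm 1 calculates the signature of any bag with $n$ nonzero real weights in expected time*

$$O\bigl(n+m/(1-\beta)^2\bigr).$$

*For any finite family of bags, the $m$ vectors formed by their $i$-th components, $i=1,\dots,m$, are independent and identically distributed. For any two bags, $\mathbb P(h_{Ai}=h_{Bi})=\beta J$.*

*Proof.* Condition on the parameters. In the coordinates $(y,x)$ with $x=x'/T$, the points with label $i$ form a Poisson process of intensity $t_i$, independently for different $i$. A covered point is listed with probability $e^{-x'/\sigma}=e^{-Wx}$. Hence component $i$ follows the definition at the start of Section 3 with parameters $(k_i,t_i,r_i)$, and its distribution does not involve the other parameters. As the triples are independent and identically distributed, so are the components. The collision probability is (5).

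By Lemma 3, step 2 takes expected time $\sum_dO(1+w(d)T/W)=O(n+T)$ and lists $T$ points on average. With linear-time selection, steps 3 and 4 take expected time $O(m+T)$. Lemma 1 gives $\mathbb E\,T=O(m\theta^{-2})$ and the setup time. Finally, $\theta\ge(1-\beta)/2$. ∎

If the signature must be a function of the bag, calculate a checksum $\chi$ as the sum of the hash values of all pairs $(d,w(d))$ with $w(d)>0$. Then take the private numbers from the hash function, with separate keys containing $(\chi,d)$ in step 2 and $(\chi,i)$ in steps 3 and 4. Different bags have different checksums almost surely, so Theorem 1 continues to hold for pairwise different bags. Equal bags get identical signatures.

### 3.5 Optimization for Normalized Weights

Suppose that all bags have total weight 1, as is the case for relative frequencies. Then a shared random rank limit can replace the private thinning, and the collision probability tends to 1 as $J\to1$.

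Fix $\varepsilon\in(0,1]$ and put

$$\rho(x):=\min(1,\varepsilon e^{2x}),\qquad R(x):=\int_0^x\rho(u)\,\mathrm du .$$

A component has a shared Poisson process of points $(d,y,x)$ with unit intensity. Each point is independently declared *transparent* with probability $\rho(x)$ and *opaque* otherwise, again using shared numbers. The component also has an independent shared limit $\tau$ with

$$\mathbb P(\tau>x)=\frac{1+\rho(x)}{1+\varepsilon}\,e^{-2R(x)}.\tag{11}$$

The right side is continuous and equals 1 at $x=0$. Its hazard rate is $2\rho^2/(1+\rho)\in[0,1]$ for $x<\frac12\ln(1/\varepsilon)$, and 2 afterwards. So (11) defines a distribution with $\mathbb E\,\tau\le\frac12(1+\ln(1/\varepsilon))$. It can be sampled in expected time $O(1+\mathbb E\,\tau)$ by thinning a Poisson process of rate 2 [8].

A bag goes through its covered points with rank below $\tau$ in ascending order, and stops after the first opaque one. The value of the component is the sum of all ranks visited, or 0 if there are none.

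Consider two bags, and let $x$ be the smallest rank of a point covered by exactly one of them. Almost surely, their values differ exactly when $x<\tau$ and no opaque point covered by both precedes $x$. The weight covered by exactly one bag is $2-2I$. Therefore

$$\begin{aligned}\mathbb P(h_A\ne h_B)&=\int_0^\infty(2-2I)\,e^{-(2-2I)x}\,e^{-I(x-R(x))}\,\mathbb P(\tau>x)\,\mathrm dx\\&=\frac{2-2I}{1+\varepsilon}\int_0^\infty e^{-(2-I)(x+R(x))}\,(1+\rho(x))\,\mathrm dx\\&=\frac{2-2I}{(1+\varepsilon)(2-I)}=\frac{1-J}{1+\varepsilon}.\end{aligned}\tag{12}$$

All rank limits are known before the input is read, so Lemmas 2 and 3 are not needed here.

**Algorithm 2: ThinMinHash 2** (all random numbers are shared)

1. Draw $\tau_1,\dots,\tau_m$ according to (11). Put $T=\sum_i\tau_i$ and build an alias table for the probabilities $\tau_i/T$.
2. For each $d$ with $w(d)>0$, use random numbers keyed by $d$ to generate ascending heights with $\operatorname{Exp}(T)$ spacings until $w(d)$ is exceeded. For each height $y\le w(d)$, draw a label $i$ from the table, a uniform rank $x\in(0,\tau_i)$, and the transparency of the point.
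3. For each $i$, find the smallest rank $x_i$ of an opaque point with label $i$, where $x_i=\infty$ if there is none. Set $h_i$ to the sum of all ranks $x\le x_i$ with label $i$.

**Theorem 2.** *For bags of total weight 1, Algorithm 2 reads the input once, in any order, and takes expected time $O(n+m+m\log(1/\varepsilon))$. The components are independent and identically distributed, with collision probability $(J+\varepsilon)/(1+\varepsilon)$. In particular, $\varepsilon=1/(2^b-1)$ gives exactly the collision probability (2) in expected time $O(n+bm)$.*

*Proof.* Given the limits, the points with label $i$ form a Poisson process of unit intensity on the ranks below $\tau_i$, independently for different $i$. Since the limits are independent, the components are independent copies of the one analyzed in (12). Step 2 generates $T$ covered points on average, and step 3 needs two sweeps over them. The expected time is thus $O(n+m+\mathbb E\,T)$. ∎

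The components of Algorithm 2 are real numbers. For compact storage, choose $\varepsilon=1/(2^{b+1}-2)$ and hash each pair $(i,h_i)$ to $b+1$ bits. By (12), two components then differ with probability

$$(1-2^{-b-1})\,\frac{1-J}{1+\varepsilon}=(1-2^{-b})(1-J).$$

At the cost of one extra bit per component, the match indicators of any two normalized bags thus have exactly the same joint distribution as for $b$-bit minwise hashing.

## 4 Comparison

### 4.1 Estimation Error

Let $X$ be the number of matching components. For ThinMinHash 1, $X$ is binomial with parameters $m$ and $\beta J$. The estimator $\hat J=X/(\beta m)$ needs no knowledge of the total weights. It is unbiased and satisfies

$$\operatorname{Var}(\hat J)=\frac{J(1-J)}{m}+\frac{1-\beta}{\beta}\cdot\frac Jm,\qquad\mathbb P\bigl(|\hat J-J|\ge\eta\bigr)\le2e^{-2\beta^2\eta^2m},$$

where the second statement is Hoeffding's inequality.

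For all $J\le J_0<1$, the variance exceeds that of BagMinHash by a factor of at most $1+(1-\beta)/(\beta(1-J_0))$. A suitable constant $\beta$ brings this factor arbitrarily close to 1. Enlarging $m$ by the same factor removes the loss, and the time remains $O(n+m)$. The additional variance does not vanish as $J\to1$, however. For nearly identical bags, ThinMinHash 1 is therefore less accurate than BagMinHash.

ThinMinHash 2 does not have this drawback. Its estimator $(1+\varepsilon)X/m-\varepsilon$ is unbiased with variance $(J+\varepsilon)(1-J)/m$.

### 4.2 Performance

For fixed $\beta$, Theorem 1 removes the factor $\log m$ from the bounds of both BagMinHash and DartMinHash. It also removes the dependence on the discretization from the former and the dependence on the total weight from the latter. Theorem 2 concerns $W=1$, the most favorable case for DartMinHash, and improves its bound whenever $b=o(\log m)$.

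These comparisons are asymptotic, and we report no measurements. ThinMinHash 1 needs the total weight in advance, and its constants grow quickly as $\beta$ approaches 1. ThinMinHash 2 is much simpler. It generates at most $\frac m2(1+\ln(1/\varepsilon))$ covered points on average and needs neither a heap nor a search over weights.

## 5 Conclusion

Independent components, an exactly binomial number of matches, and unbiased estimation of the weighted Jaccard similarity can be obtained together in $O(n+m)$ expected time. For arbitrary bags it suffices to scale the collision probability by any constant below 1. For normalized bags, the affine change already familiar from $b$-bit hashing is enough. We leave open whether the factor $(1-\beta)^{-2}$ in Theorem 1 can be reduced.
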